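\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}}

\newcommand\E{\mathbb{E}}
\newcommand\A{\mathcal{A}}
\renewcommand\S{\mathcal{S}}
\newcommand\K{\mathcal{K}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ebias}{\varepsilon_{\mathrm{bias}}}
\newcommand{\estat}{\varepsilon_{\mathrm{stat}}}

\title{A Short Proof of the Dimension-Free Rates for Decentralized Natural Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized Natural Policy Gradient lets the agents of a network improve their policies using nearby information only. Alfano and Rebeschini bounded its optimality gap independently of the number of agents. We give a short, self-contained proof of their bound, with the same assumptions and constants. The proof considers one agent and compares its advantage function with the log-ratio of two of its successive policies. The first quantity telescopes along a trajectory, the second telescopes along the iterations, and the assumptions make them close in mean square. We need no regret lemma and no potential function on the network, and we obtain a guarantee for each agent separately. We use the step size of the original proof, and we show that the bound is false for the larger step printed in the original pseudocode.
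\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), several agents act on a common environment and seek to maximize the average of their rewards. The joint state and action spaces grow exponentially with the number of agents. It is therefore important to know when local algorithms have guarantees that do not deteriorate as the network grows, and why.

For a single agent, Natural Policy Gradient (NPG) \citep{kakade01} is well suited to large spaces. \citet{agarwal} bounded its optimality gap, for any smooth policy class, by an optimization error, a statistical error and a transfer error. Their argument is built on a regret lemma that tracks the Kullback--Leibler (KL) divergence between an optimal policy and the iterates. Later analyses of smooth policy classes follow the same plan \citep{liu,ding,mondal}.

On a network, scalability comes from the weak influence of distant agents on one another. \citet{qu} and \citet{lin} used the exponential decay of Q-functions to find approximate stationary points with local actor-critic methods. \citet{alfano} combined this property with NPG and proved a dimension-free bound relative to a globally optimal policy. Their proof extends the regret lemma to the joint policy and then estimates three network-wide error terms. We know of no simpler proof of their theorem in the literature. The global guarantee of \citet{zhang} concerns a different algorithm and an entropy-regularized objective.

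In this paper, we prove the theorem of Alfano and Rebeschini directly. We fix an agent and draw one iteration and one state-action pair at random. We then join the advantage of the agent to the log-ratio of its successive policies in four steps, each controlled by a hypothesis of the theorem. The means of the two endpoints telescope, and the triangle inequality gives the result. The number of agents appears only in the last step, when we average the individual bounds.

The ingredients have precedents.\footnote{Remark \ref{rem:compare} specifies which parts of the earlier proof are removed and which are kept.} Telescoping along a trajectory is the performance difference identity of \citet{kl02}. The estimates of the smoothness, statistical and transfer errors come from \citet{agarwal}, and that of the localization error from \citet{alfano}. Following the log-weight of a single action is classical for exponential weights \citep{freund}, and \citet{ju} sum advantages over the iterations at a fixed state. \citet{gao} view the NPG regressor as a linearized log-ratio, and the random iterate is a device from stochastic optimization \citep{ghadimi}. Our contribution is the shorter argument and the agent-wise statement that it yields. The proof does not rely on any of these references.

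Section \ref{sec:setting} introduces the model, and Section \ref{sec:npg} contrasts the usual analysis of NPG with ours. Section \ref{sec:main} states the algorithm and the theorem. The entire proof is in Appendix \ref{app:main}, and Appendix \ref{app:step} contains the example concerning the step size.

\section{Setting}
\label{sec:setting}

We keep the notation of \citet{alfano}. The agents form the vertex set $\K$ of a graph, with $|\K|=K$. We fix a communication radius $r$ and write $N_k^r$ for the set of agents within distance $r$ of agent $k$. The global state and action spaces are $\S=\prod_k\S_k$ and $\A=\prod_k\A_k$, with $2\leq|\A|<\infty$. The transition kernel is $P$, the initial state distribution is $\mu$, and the discount factor is $\gamma\in[0,1)$. Agent $k$ receives the reward $r_k(s_k,a_k)\in[0,1]$.

Each agent has a strictly positive policy $\pi_{\theta_k}(a_k|s)$, differentiable in a Euclidean parameter $\theta_k$. The joint policy is $\pi_\theta(a|s)=\prod_k\pi_{\theta_k}(a_k|s)$. We use $h$ for time along a trajectory and $t$ for the iterations of the algorithm. For a joint policy $\pi$, the Q-function, value function and advantage function of agent $k$ are
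\begin{gather*}
Q_k^\pi(s,a)=\E\Big[\sum_{h\geq0}\gamma^h r_k(s_k(h),a_k(h))\,\Big|\,\pi,\ s(0)=s,\ a(0)=a\Big],\\
V_k^\pi(s)=\E_{a\sim\pi(\cdot|s)}Q_k^\pi(s,a),\qquad A_k^\pi(s,a)=Q_k^\pi(s,a)-V_k^\pi(s).
\end{gather*}
Put $V_k^\pi(\mu)=\E_{s\sim\mu}V_k^\pi(s)$, and let $\pi^\star$ maximize $V^\pi(\mu)=\frac1K\sum_kV_k^\pi(\mu)$.

Given a distribution $\nu$ on $\S\times\A$, the discounted visitation distribution is
\[
d_\nu^\pi(\cdot)=(1-\gamma)\sum_{h\geq0}\gamma^h\Pr\big((s(h),a(h))\in\cdot\ \big|\ \pi,\ (s(0),a(0))\sim\nu\big).
\]
Its first term shows that $d_\nu^\pi\geq(1-\gamma)\nu$. We write $d^\star$ for the visitation distribution of $\pi^\star$ started from $s(0)\sim\mu$ and $a(0)\sim\pi^\star(\cdot|s(0))$. A function is $\delta$-smooth if its gradient is $\delta$-Lipschitz in the Euclidean norm.

\subsection{Model Assumptions}

The first structural hypothesis, Assumption 3 of \citet{alfano}, allows an agent to ignore distant states.

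\begin{assumption}[Local Policy]
\label{ass:local}
Each $\theta_k$ consists of a local block $(\theta_k)_{N_k^r}$ and a remote block. When the remote block is zero, $\log\pi_{\theta_k}(a_k|s)$ and its gradient in the local block depend on $s$ only through $s_{N_k^r}$.
\end{assumption}

\subsection{Exponential Decay}

The second, their Assumption 7, limits the effect of distant agents on future rewards. We need it only at the chosen radius and for the policies $\pi$ that the algorithm visits.

\begin{assumption}[Exponential Decay]
\label{ass:decay}
For each agent $k$, whenever $(s,a)$ and $(s',a')$ agree on $N_k^r$,
\[
|Q_k^\pi(s,a)-Q_k^\pi(s',a')|\leq c\psi^{r+1},\qquad |V_k^\pi(s)-V_k^\pi(s')|\leq c'\phi^{r+1}.
\]
\end{assumption}

\section{Natural Policy Gradient}
\label{sec:npg}

At iteration $t$, NPG fits the current advantage $A^{(t)}$ by a linear function $w\cdot\nabla_\theta\log\pi^{(t)}$, and then moves the parameter by $\eta w$. The usual analysis turns this update into a recursion for $\mathrm{KL}(\pi^\star\|\pi^{(t)})$. It solves the recursion for the optimality gap, sums it into a regret bound, and estimates the remainder in a second stage \citep[Section 6.4]{agarwal}.

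We read the update instead as the approximate identity
\[
A^{(t)}(s,a)\approx\frac1\eta\log\frac{\pi^{(t+1)}(a|s)}{\pi^{(t)}(a|s)}.
\]
Under $d^\star$, the mean of the left side is $1-\gamma$ times the optimality gap. At any fixed $(s,a)$, the sum of the right side over $t$ is at most $\eta^{-1}\log(1/\pi^{(0)}(a|s))$, because probabilities do not exceed one. Neither fact requires the two sides to refer to the whole network. We may put the advantage of agent $k$ on the left and the policy of agent $k$ alone on the right. The logarithm then involves only $|\A_k|$, which is why the rate is dimension-free.

\section{Decentralized NPG}
\label{sec:main}

The localized functions of \citet{alfano} are expected returns conditioned only on the initial coordinates in $N_k^r$. Thus $\widetilde Q_k^\pi(s_{N_k^r},a_{N_k^r})$ is an average of $Q_k^\pi$ over the pairs that agree with $(s,a)$ on $N_k^r$. Likewise, $\widetilde V_k^\pi(s_{N_k^r})$ is an average of $V_k^\pi$ over the states that agree with $s$ there. The averaging distributions may be arbitrary. Set $\widetilde A_k^\pi=\widetilde Q_k^\pi-\widetilde V_k^\pi$, regarded as a function on $\S\times\A$.

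A superscript $(t)$ refers to the policy $\pi^{(t)}=\pi_{\theta^{(t)}}$, whose $k$-th factor is $\pi_k^{(t)}$. Fix $\nu$ and let $d^{(t)}=d_\nu^{\pi^{(t)}}$. The local score and the local loss are
\[
g_k^{(t)}(s,a)=\nabla_{(\theta_k)_{N_k^r}}\log\pi_k^{(t)}(a_k|s),\qquad
\widetilde L_k^{(t)}(w,d)=\E_{d}\big[(\widetilde A_k^{(t)}-g_k^{(t)}\cdot w)^2\big],
\]
where $\E_d$ integrates over $(s,a)\sim d$. For a given $W>0$, Algorithm \ref{alg:npg} computes a possibly random approximation of
\[
w_{k,\star}^{(t)}\in\argmin_{\norm{w}_2\leq W}\widetilde L_k^{(t)}(w,d^{(t)}).
\]

\begin{algorithm}[h]
\caption{Decentralized NPG}
\label{alg:npg}
\KwIn{Step size $\eta$; horizon $T$; parameter $\theta^{(0)}$ with zero remote blocks.}
\For{$t=0,\dots,T-1$ and each $k\in\K$}{
Find an approximation $w_k^{(t)}$ of $w_{k,\star}^{(t)}$ with $\|w_k^{(t)}\|_2\leq W$\;
Add $\eta w_k^{(t)}$ to the local block of $\theta_k^{(t)}$ to obtain $\theta_k^{(t+1)}$\;
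}
\end{algorithm}

Inequality \eqref{eq:network} below is Theorem 9 of \citet{alfano}, and \eqref{eq:agent} is its agent-wise refinement.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:local} and \ref{ass:decay} hold. Let $\theta\mapsto\log\pi_\theta(a|s)$ be $\delta$-smooth for all $(s,a)$, and let $\pi^{(0)}$ be uniform. Suppose that, for all $k\in\K$ and $t<T$,
\begin{align}
\E_{d^\star}\big[(g_k^{(t)}\cdot v)^2\big]&\leq\kappa'\,\E_\nu\big[(g_k^{(t)}\cdot v)^2\big]\quad\text{for all }v,\label{eq:kappa}\\
\E\big[\widetilde L_k^{(t)}(w_{k,\star}^{(t)},d^\star)\big]&\leq\ebias,\label{eq:bias}\\
\E\big[\widetilde L_k^{(t)}(w_k^{(t)},d^{(t)})-\widetilde L_k^{(t)}(w_{k,\star}^{(t)},d^{(t)})\big]&\leq\estat.\label{eq:stat}
\end{align}
Put $\Delta=c\psi^{r+1}+c'\phi^{r+1}+\sqrt{\ebias}+\sqrt{\kappa'\estat/(1-\gamma)}$. Then, for every $\eta>0$ and every agent $k$, Algorithm \ref{alg:npg} satisfies
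\begin{equation}
\label{eq:agent}
\frac{1-\gamma}{T}\sum_{t<T}\E\big[V_k^{\pi^\star}(\mu)-V_k^{(t)}(\mu)\big]\leq\frac{\log|\A_k|}{\eta T}+\frac{\delta\eta W^2}{2}+\Delta.
\end{equation}
In particular, for $\eta=\sqrt{2\log|\A|/(\delta KW^2T)}$,
\begin{equation}
\label{eq:network}
\begin{aligned}
\E\Big[\min_{t<T}\{V^{\pi^\star}(\mu)-V^{(t)}(\mu)\}\Big]
&\leq\frac{W}{1-\gamma}\sqrt{\frac{2\delta\log\max_{k}|\A_k|}{T}}+\sqrt{\frac{\kappa'\estat}{(1-\gamma)^3}}\\
&\quad+\frac{\sqrt{\ebias}}{1-\gamma}+\frac{c\psi^{r+1}+c'\phi^{r+1}}{1-\gamma}.
\end{aligned}
\end{equation}
\end{theorem}

Condition \eqref{eq:kappa} is the original bound on the relative condition number, with the quadratic forms written out. Condition \eqref{eq:bias} is unchanged, and \eqref{eq:stat} follows from the original conditional bound by taking expectations.

\begin{remark}[Step size]
\label{rem:step}
The proof in \citet[Appendix E]{alfano} uses the increment $\eta w_k^{(t)}$, as we do. Their pseudocode prints $\frac{\eta}{1-\gamma}w_k^{(t)}$. Since \eqref{eq:agent} holds for every step size, it also covers the printed increment, for which it gives \eqref{eq:network} with the first term multiplied by $\frac12\big(1-\gamma+\frac1{1-\gamma}\big)$. Proposition \ref{prop:step} shows that a factor of this order is then necessary. The original theorem must therefore be read with the increment used in its proof.
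\end{remark}

\begin{remark}
\label{rem:compare}
The closest arguments are those of \citet[Appendix E]{alfano} and, for $K=1$, \citet[Section 6.4]{agarwal}. Ours compares with them as follows.
\begin{enumerate}
\item (Regret lemma) There is no KL recursion and no remainder to estimate afterwards. We bound the sum of the log-ratios at each $(s,a)$, without reference to $\pi^\star$. Smoothness contributes one more error term, on the same footing as the others.
\item (Network) The proof of \eqref{eq:agent} contains no sum over agents and no joint update vector. It uses only the update of agent $k$ and the hypotheses indexed by $k$. As long as these hold, the other agents may follow any update rule.
\item (Averaging) All errors are measured on one probability space. A single triangle inequality replaces the successive averages over state-action pairs, runs and iterations. It also shows that \eqref{eq:bias} and \eqref{eq:stat} are needed only on average over $t$.
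\item (Statistical error) The sign of one coefficient of a scalar quadratic replaces the computation with Rayleigh quotients and gradients of the loss.
\item (What is kept) The first three differences in Appendix \ref{app:main} correspond to the three error terms of Alfano and Rebeschini, and the mean of the log-ratio is a rescaled agent-wise KL decrement. We still use the performance difference identity, Taylor's bound and the projection inequality for least squares. Each is proved where it occurs.
\end{enumerate}
\end{remark}

\section{Conclusion}

The dimension-free guarantee for Decentralized NPG is an average of $K$ separate guarantees. Each expresses the same fact: an agent's advantage is close to the rate at which its log-probabilities grow, and these can grow by at most $\log|\A_k|$ in total. Like the original theorem, this takes the decay property and the transfer error as hypotheses, which have to be verified for the model at hand.

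\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{agarwal}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan.
On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1908.00261.

\bibitem[Alfano and Rebeschini(2021)]{alfano}
C.~Alfano and P.~Rebeschini.
Dimension-free rates for natural policy gradient in multi-agent reinforcement learning.
arXiv:2109.11692, 2021.

\bibitem[Ding et~al.(2022)]{ding}
D.~Ding, K.~Zhang, J.~Duan, T.~Ba\c{s}ar, and M.~R. Jovanovi\'c.
Convergence and sample complexity of natural policy gradient primal-dual methods for constrained MDPs.
arXiv:2206.02346, 2022.

\bibitem[Freund and Schapire(1997)]{freund}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

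\bibitem[Gao et~al.(2024)]{gao}
Z.~Gao, J.~D. Chang, W.~Zhan, O.~Oertell, G.~Swamy, K.~Brantley, T.~Joachims, J.~A. Bagnell, J.~D. Lee, and W.~Sun.
REBEL: Reinforcement learning via regressing relative rewards.
arXiv:2404.16767, 2024.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Ju and Lan(2024)]{ju}
C.~Ju and G.~Lan.
Strongly-polynomial time and validation analysis of policy gradient methods.
arXiv:2409.19437, 2024.

\bibitem[Kakade(2001)]{kakade01}
S.~M. Kakade.
A natural policy gradient.
In \emph{Advances in Neural Information Processing Systems}, 2001.

\bibitem[Kakade and Langford(2002)]{kl02}
S.~M. Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

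\bibitem[Lin et~al.(2021)]{lin}
Y.~Lin, G.~Qu, L.~Huang, and A.~Wierman.
Multi-agent reinforcement learning in stochastic networked systems.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Liu et~al.(2020)]{liu}
Y.~Liu, K.~Zhang, T.~Ba\c{s}ar, and W.~Yin.
An improved analysis of (variance-reduced) policy gradient and natural policy gradient methods.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2211.07937.

\bibitem[Mondal and Aggarwal(2023)]{mondal}
W.~U. Mondal and V.~Aggarwal.
Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes.
arXiv:2310.11677, 2023.

\bibitem[Qu et~al.(2020)]{qu}
G.~Qu, A.~Wierman, and N.~Li.
Scalable reinforcement learning of localized policies for multi-agent networked systems.
In \emph{Learning for Dynamics and Control}, 2020.

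\bibitem[Zhang et~al.(2022)]{zhang}
Y.~Zhang, G.~Qu, P.~Xu, Y.~Lin, Z.~Chen, and A.~Wierman.
Global convergence of localized policy iteration in networked multi-agent reinforcement learning.
arXiv:2211.17116, 2022.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Fix an agent $k$. Draw $t$ uniformly from $\{0,\dots,T-1\}$ and draw $(s,a)\sim d^\star$, independently of each other and of the run of the algorithm. Abbreviate $g=g_k^{(t)}$, $w=w_k^{(t)}$ and $w_\star=w_{k,\star}^{(t)}$. Evaluating all functions at $(s,a)$, define
\begin{gather*}
X_0=A_k^{(t)},\qquad X_1=\widetilde A_k^{(t)},\qquad X_2=g\cdot w_\star,\qquad X_3=g\cdot w,\\
X_4=\frac1\eta\log\frac{\pi_k^{(t+1)}(a_k|s)}{\pi_k^{(t)}(a_k|s)}.
\end{gather*}

\medskip\noindent\textbf{Consecutive variables are close.}
\begin{enumerate}
\item By Assumption \ref{ass:decay}, $\widetilde Q_k^{(t)}$ averages numbers within $c\psi^{r+1}$ of $Q_k^{(t)}(s,a)$, and $\widetilde V_k^{(t)}$ averages numbers within $c'\phi^{r+1}$ of $V_k^{(t)}(s)$. Hence $|X_0-X_1|\leq c\psi^{r+1}+c'\phi^{r+1}$.

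\item By \eqref{eq:bias}, $\E[(X_1-X_2)^2]\leq\ebias$.

\item Given the run and $t$, put $v=w-w_\star$ and write\footnote{The coefficients are almost surely finite even if $\S$ is infinite: $q(0)\leq\widetilde L_k^{(t)}(0,d^{(t)})\leq(1-\gamma)^{-2}$, and $q(1)<\infty$ almost surely by \eqref{eq:stat}.}
\[
q(\lambda):=\widetilde L_k^{(t)}(w_\star+\lambda v,d^{(t)})=q(0)+b\lambda+\lambda^2\,\E_{d^{(t)}}[(g\cdot v)^2].
\]
The ball is convex, so $q$ attains its minimum over $[0,1]$ at $0$, and $b\geq0$. Using \eqref{eq:kappa} together with $(1-\gamma)\nu\leq d^{(t)}$, and then $b\geq0$, we get
\[
\E_{d^\star}[(g\cdot v)^2]\leq\frac{\kappa'}{1-\gamma}\,\E_{d^{(t)}}[(g\cdot v)^2]\leq\frac{\kappa'}{1-\gamma}\big(q(1)-q(0)\big).
\]
By \eqref{eq:stat}, $\E[(X_2-X_3)^2]\leq\kappa'\estat/(1-\gamma)$.

\item A $\delta$-smooth function $f$ satisfies
\[
|f(\theta+u)-f(\theta)-\nabla f(\theta)\cdot u|\leq\int_0^1\delta x\norm{u}_2^2\,dx=\frac\delta2\norm{u}_2^2.
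\]
Apply this to $f(\theta)=\log\pi_\theta(a|s)$ at $\theta^{(t)}$, with $u$ equal to $\eta w$ on the local block of agent $k$ and zero elsewhere. Dividing by $\eta$ gives $|X_3-X_4|\leq\delta\eta W^2/2$.
\end{enumerate}
Since $X_0$ is bounded, all five variables are square integrable. The triangle inequality in $L^2$ yields
\begin{equation}
\label{eq:chain}
\E X_0-\E X_4\leq\norm{X_0-X_4}_{L^2}\leq\Delta+\frac{\delta\eta W^2}{2}.
\end{equation}

\medskip\noindent\textbf{Both endpoints telescope.}
Averaging $X_4$ over $t$ first, and using $\pi_k^{(T)}\leq1$ and $\pi_k^{(0)}=1/|\A_k|$, we obtain
\[
\E X_4=\frac1{\eta T}\,\E\log\frac{\pi_k^{(T)}(a_k|s)}{\pi_k^{(0)}(a_k|s)}\leq\frac{\log|\A_k|}{\eta T}.
\]
For $X_0$, note that $Q_k^\pi(s,a)=r_k(s_k,a_k)+\gamma\E_{s'\sim P(\cdot|s,a)}V_k^\pi(s')$ for any fixed policy $\pi$. Along a trajectory of $\pi^\star$ started from $\mu$, we therefore have
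\begin{align*}
\frac{\E_{d^\star}[A_k^\pi]}{1-\gamma}
&=\E\sum_{h\geq0}\gamma^h\Big(r_k(s_k(h),a_k(h))+\gamma V_k^\pi(s(h+1))-V_k^\pi(s(h))\Big)\\
&=V_k^{\pi^\star}(\mu)-V_k^\pi(\mu),
\end{align*}
because $V_k^\pi$ is bounded. Taking $\pi=\pi^{(t)}$ shows that $\E X_0$ is the left side of \eqref{eq:agent}. Thus \eqref{eq:chain} proves \eqref{eq:agent}.

\medskip\noindent\textbf{Averaging over the agents.}
Average \eqref{eq:agent} over $k$. Since $\sum_k\log|\A_k|=\log|\A|$, for the stated $\eta$ the first two terms on the right become
\[
\frac{\log|\A|}{K\eta T}+\frac{\delta\eta W^2}{2}=W\sqrt{\frac{2\delta\log|\A|}{KT}}\leq W\sqrt{\frac{2\delta\log\max_k|\A_k|}{T}}.
\]
The minimum over $t$ is at most the average over $t$, so dividing by $1-\gamma$ gives \eqref{eq:network}.
\end{proof}

\section{Step Size Example}
\label{app:step}

This appendix supports Remark \ref{rem:step} and is not used in the proof of Theorem \ref{thm:main}.

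\begin{proposition}
\label{prop:step}
Replace the increment in Algorithm \ref{alg:npg} by $\frac{\eta}{1-\gamma}w_k^{(t)}$, keeping $\eta=\sqrt{2\log|\A|/(\delta KW^2T)}$. For every $T\geq12$, there is an instance that satisfies the hypotheses of Theorem \ref{thm:main} and violates \eqref{eq:network}. In these instances $\gamma\to1$ as $T\to\infty$, and the ratio of the left side of \eqref{eq:network} to the right side is a constant multiple of $1/(1-\gamma)$.
\end{proposition}

\begin{proof}
Take one agent, one state, actions $a\in\{0,1\}$ with reward $a$, and uniform $\nu$. Assumptions \ref{ass:local} and \ref{ass:decay} hold with $c=c'=0$. Let $\pi_\theta(a)\propto e^{a\sin\theta}$ and $\theta^{(0)}=0$. With $\sigma=\pi_\theta(1)$,
\begin{align*}
\partial_\theta\log\pi_\theta(a)&=(a-\sigma)\cos\theta,\\
\partial_\theta^2\log\pi_\theta(a)&=-(a-\sigma)\sin\theta-\sigma(1-\sigma)\cos^2\theta,
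\end{align*}
so we may take $\delta=2$. For $W=1$ we then have $\eta=\sqrt{(\log2)/T}<1/4$. Let $p\approx6.28$ be the period of the sine function, and choose $\gamma=1-\eta/p$.

Whenever $\theta$ is a multiple of $p$, the policy is uniform, and both the score and the advantage equal $a-\frac12$. The exact minimizer $w=1$ then has zero loss under every distribution, and the squared score is constant. The increment is $\eta/(1-\gamma)=p$, so exact minimization gives $\theta^{(t)}=tp$ for all $t$. Conditions \eqref{eq:kappa}--\eqref{eq:stat} therefore hold with $\kappa'=1$ and $\ebias=\estat=0$.

Every iterate has optimality gap $\frac1{2(1-\gamma)}$, whereas the right side of \eqref{eq:network} equals $\frac{2\eta}{1-\gamma}$. Their ratio is $\frac1{4\eta}=\frac1{4p(1-\gamma)}>1$.
\end{proof}

\end{document}
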